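\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,algorithm,fullpage}
\DeclareMathOperator{\HSIC}{HSIC}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ep}{\mathbb{E}_{\pi}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{Second-level global sensitivity analysis with an optimal simulation budget:\\ minimax estimation of HSIC measures under uncertain input distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the input distribution of a numerical simulator is uncertain, second-level global sensitivity analysis (GSA2) needs the Hilbert-Schmidt independence criterion (HSIC) between an input and the output under a whole family of distributions. Meynaoui, Marrel and Laurent estimate all these values by reweighting one sample of $n$ simulations. Under independence, their estimator has a bias and a standard deviation of order $1/n$, with constants that involve the second moment $E_\omega$ of the likelihood ratio. This moment can be infinite, and it typically grows exponentially with the number $d$ of inputs. We first show that projecting the likelihood ratios on their leading principal components replaces $E_\omega/n$ by the mean $\rho_n$ of the $n$ largest eigenvalues of an explicit operator. The bounds are non-asymptotic and need neither independence nor moment conditions. We then prove that $\rho_n$, optimized over the sampling density, is the minimax risk averaged over the family, up to a constant. The lower bound covers all sequential designs and remains valid near independence. It holds for every family that satisfies a non-degeneracy condition on the input under study, and its constant does not depend on $n$ or $d$. Finally, for independent inputs, we show that a fixed accuracy costs a polynomial number of simulations in $d$, whereas the likelihood ratio estimator needs exponentially many for every sampling density.
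\end{abstract}

\section{Introduction}

A run of an industrial simulator can take hours, so an uncertainty study is limited mainly by its number of runs. Global sensitivity analysis uses these runs to find out which uncertain inputs drive the output. This paper determines how many runs are needed when the distribution of the inputs is also uncertain.

\smallskip
\textbf{Dependence measures for first-level analysis.} The HSIC measure of \cite{gretton} was brought to sensitivity analysis in \cite{daveiga15}. For one distribution and an independent sample drawn from it, $\sqrt{\HSIC}$ is estimated at rate $n^{-1/2}$. This rate is minimax: see \cite{kalinke} for translation-invariant kernels and \cite{cribeiro} for general kernels and spaces.

\smallskip
\textbf{Uncertain distributions and the single loop.} In GSA2, the input density $f_\theta$ depends on a random parameter $\theta$ with law $\pi$, and one studies how the first-level results vary with $\theta$ \cite{mml,fort}. Meynaoui, Marrel and Laurent \cite{mml} draw one sample from a density $q$ and weight it by $f_\theta/q$. Their main statistical result \cite[Proposition 2]{mml} concerns a fixed $\theta$ and an input that is independent of the output. It gives the leading terms of the bias and of the variance, of orders $1/n$ and $1/n^2$. They compare three choices of $q$ numerically.

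\smallskip
\textbf{Problems raised by likelihood ratios.} The constants in these expansions involve $E_\omega=\int f_\theta^2/q$. The average of $E_\omega$ over $\theta$ may be infinite for every $q$. With $d$ independent and equally uncertain inputs, it is at least exponential in $d$. One may ask whether this cost comes from the estimator or from the problem, and whether a sequential design could avoid it.

\smallskip
\textbf{Contribution.} We define a number $\rho_n$ that depends only on the family and on $\pi$. It never exceeds $\inf_q\Ep E_\omega/n$, it always tends to zero, and it can be exponentially smaller than this bound. Write $H_\theta$ for the HSIC measure under $f_\theta$. Our main result (Propositions \ref{upper} and \ref{lower}) is that, for all $n\ge1$ and $h>0$,
\begin{equation}\label{main}
\inf_{\text{procedures with $n$ runs}}\ \ \sup_{\text{simulators with }\Ep H_\theta\le h}\ \Ep\E\Big(\sqrt{\widehat H_\theta}-\sqrt{H_\theta}\Big)^2\ \asymp\ \min(h,\rho_n).
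\end{equation}
The constants depend only on the kernels and on a non-degeneracy parameter of one input. The rate $\rho_n$ is reached by a single loop with new weights. Thus \eqref{main} is a statement about each family separately, and it contains no logarithmic loss.

\smallskip
\textbf{Related work and borrowed ideas.} The lower bounds of \cite{kalinke,cribeiro} concern one distribution and independent sampling. For one distribution we have $\rho_n=1/n$, which is their rate. Optimal densities for estimating several expectations by importance sampling are studied in \cite{demange,beh}, with the likelihood ratios kept as weights. Juditsky and Nemirovski \cite{jn} show that linear estimators of linear targets are minimax up to logarithmic factors in fixed Gaussian observation schemes. We borrow their idea of building a Gaussian prior by convex duality. Here the target is nonlinear and the design may be sequential. The latter point matters, since sequential designs gain a power of $n$ in other parametric integration problems \cite{heinrich}. We also use spectral cut-off \cite{cavalier}, centered input kernels as in \cite{daveiga21}, an equivalence argument in the style of \cite{kw}, Bakhvalov's random sign functions \cite{bakhvalov}, and the integration by parts behind the van Trees inequality \cite{gill}.

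\smallskip
Section \ref{inference} defines the estimators and states the upper and lower bounds. Section \ref{method} turns them into a GSA2 algorithm with an error bound. Section \ref{application} treats many independent inputs and an analytical example. The proofs are in the appendices.

\section{Statistical inference for HSIC measures under a family of distributions}\label{inference}

The inputs lie in a product of intervals $\X=\X_1\times\dots\times\X_d$. A simulator is any Borel map $\M:\X\to\mathcal Y\subset\mathbb R$, and $Y=\M(\mathbf X)$. We are given a probability space $(\Theta,\pi)$ and densities $f_\theta$ on $\X$, jointly measurable in $(\theta,x)$. They need not be products or share a support. We write $\Ep$ for the average over $\theta$, $\|\cdot\|_\pi$ for the norm of $L^2(\pi)$, and $\E$ for all other expectations. The mixture density is $\bar f=\Ep f_\theta$. A \emph{sampling density} is a density $q$ that is positive almost everywhere on $\{\bar f>0\}$.

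\subsection{Review on weighted HSIC estimators}

Fix an input $X_k$. Let $l_k$ and $l$ be fixed continuous kernels on $\X_k$ and $\mathcal Y$, equal to $1$ on the diagonal, with feature maps $\varphi$ and $\psi$. Put
\[
\mu_\theta=\int\varphi(x_k)f_\theta(x)\,dx,\qquad
C_\theta=\int(\varphi(x_k)-\mu_\theta)\otimes\psi(\M(x))\,f_\theta(x)\,dx .
\]
Then $H_\theta=\HSIC_\theta(X_k,Y)=\|C_\theta\|^2\in[0,1]$. We set $\overline H=\Ep H_\theta$. The vector $\mu_\theta$ is known without running the simulator.

Let $\mathbf X^{(1)},\dots,\mathbf X^{(n)}$ be independent with density $q$, and let $Y^{(i)}=\M(\mathbf X^{(i)})$. Write $\varphi_i=\varphi(X_k^{(i)})$, $\psi_i=\psi(Y^{(i)})$ and $w_i=(f_\theta/q)(\mathbf X^{(i)})$. The estimator of \cite{mml} is
\begin{equation}\label{old}
\widetilde H_\theta=\Big\|\frac1n\sum_i w_i\,\varphi_i\otimes\psi_i-\Big(\frac1n\sum_iw_i\varphi_i\Big)\otimes\Big(\frac1n\sum_iw_i\psi_i\Big)\Big\|^2 .
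\end{equation}
The role of $E_\omega=\int f_\theta^2/q$ is visible even for a constant simulator, where the leading bias term of \cite[Proposition 2]{mml} reduces to $\|\mu_\theta\|^2(E_\omega-1)/n$.

\subsection{Estimation of HSIC with projected weights}

\subsubsection{Definition of the weights and of the estimators}

For a bounded function $g$, let $Tg(\theta)=\int gf_\theta$. Define
\begin{equation}\label{rho}
\rho_n(q)=\frac1n\sup\sum_{j=1}^n\|Te_j\|_\pi^2,\qquad \rho_n=\inf_q\rho_n(q).
\end{equation}
The supremum is over bounded functions $e_1,\dots,e_n$ that are orthonormal in $L^2(q)$, and the infimum is over sampling densities. If $\rho_n(q)<\infty$, then $T$ extends to a bounded operator $T_q:L^2(q)\to L^2(\pi)$, and by density the $e_j$ need not be bounded. When $T_q$ is compact, $\rho_n(q)$ is the mean of the $n$ largest eigenvalues of $T_q^*T_q$. In comparison, $\Ep E_\omega$ is the sum of all its eigenvalues.

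We have $T1=1$, and Jensen's inequality gives $\|Tg\|_\pi^2\le\int g^2\bar f$. Hence
\[
1/n\le\rho_n\le\rho_n(\bar f)\le1 .
\]
By \eqref{rho}, $\rho_n$ is non-increasing in $n$ and $n\rho_n$ is non-decreasing.

\medskip
\textbf{Projected weights.} Suppose that $\rho_n(q)<\infty$, and consider the spectral subspace of $T_q^*T_q$ associated with $(\rho_n(q),\infty)$. Each of its unit vectors satisfies $\|T_qe\|_\pi^2>\rho_n(q)$, so its dimension $J$ is less than $n$. Take an orthonormal basis $e_1,\dots,e_J$ of this subspace and set
\begin{equation}\label{weights}
v_\theta(x)=\sum_{j=1}^J(T_qe_j)(\theta)\,e_j(x).
\end{equation}
This is the projection of $f_\theta/q$ on the subspace, and it may take negative values. For $\rho=\rho_n(q)$ we have
\begin{equation}\label{W}
\Ep\int v_\theta^2\,q\le n\rho,\qquad\quad
\Ep\Big(\int g\,(v_\theta q-f_\theta)\Big)^2\le\rho\int g^2q\quad\text{for all bounded }g .
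\end{equation}
Indeed, the first quantity equals $\sum_{j\le J}\|T_qe_j\|_\pi^2$. The second equals $\|T_q(I-\Pi)g\|_\pi^2$, where $\Pi$ is the projection on the subspace.

\medskip
\textbf{Estimators.} With $\xi_i=v_\theta(\mathbf X^{(i)})\,(\varphi_i-\mu_\theta)\otimes\psi_i$, define
\begin{equation}\label{new}
\widehat H^V_\theta=\Big\|\frac1n\sum_i\xi_i\Big\|^2=\frac1{n^2}\Tr(V_\theta L_\theta V_\theta L),\qquad
\widehat H^U_\theta=\frac1{n(n-1)}\sum_{i\ne j}\ip{\xi_i}{\xi_j}.
\end{equation}
Here $V_\theta$ is the diagonal matrix of the weights, $(L_\theta)_{ij}=\ip{\varphi_i-\mu_\theta}{\varphi_j-\mu_\theta}$ and $L_{ij}=l(Y^{(i)},Y^{(j)})$.

\subsubsection{Statistical properties}

\begin{prop}\label{upper}
Let the weights satisfy \eqref{W} for some $\rho$. This is the case for \eqref{weights} with $\rho=\rho_n(q)$. For every simulator,
\begin{align}
\Ep\E\Big(\sqrt{\widehat H^V_\theta}-\sqrt{H_\theta}\Big)^2&\le8\rho, &
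\Ep\E\big|\widehat H^V_\theta-H_\theta\big|&\le8\rho+6\sqrt{\rho\overline H},\label{upV}\\
\intertext{and, if $n\ge2$,}
\Ep\big|\E\widehat H^U_\theta-H_\theta\big|&\le4\rho+4\sqrt{\rho\overline H}, &
\Ep\sqrt{\Var\widehat H^U_\theta}&\le16\rho+4\sqrt{\rho\overline H}.\label{upU}
\end{align}
\end{prop}

Appendix \ref{appA} contains the proof.

\begin{remark}
Under independence $\overline H=0$, so the mean bias and the mean standard deviation are $\mathcal O(\rho_n(q))$. If $\pi$ is a point mass, then $\rho_n(q)=E_\omega/n$, and \eqref{upU} gives the orders of \cite[Proposition 2]{mml} at every sample size. For a general $\pi$, Bessel's inequality gives $\rho_n(q)\le\Ep E_\omega/n$.
\end{remark}

\subsection{Optimality among all simulation strategies}

A \emph{procedure with $n$ runs} chooses $n$ points of $\X$ one after the other. Each point is a measurable function of a random seed and of the outputs already observed. The procedure then returns a non-negative function $\theta\mapsto\widehat H_\theta$, jointly measurable in $\theta$, the seed and the outputs. It may use everything except $\M$. This covers single loops, double loops, space-filling designs and metamodels with active learning.

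\medskip
\textbf{Assumption (A).} We have $\X_k=[0,1]$, the map $\varphi$ is $L_\varphi$-Lipschitz, and $\|\mu_\theta\|\le1-\delta$ for some $\delta>0$ and all $\theta$. There are $y_+,y_-\in\mathcal Y$ with $\Delta=\frac12\|\psi(y_+)-\psi(y_-)\|>0$. We put $\kappa=\delta^{-1}+L_\varphi\delta^{-2}$.

\begin{prop}[Main result]\label{lower}
There is an absolute constant $c>0$ such that, under (A), for all $n\ge1$ and $h>0$,
\[
c\,\Delta^2\kappa^{-8}\min(h,\rho_n)\ \le\ \inf_{\widehat H}\ \sup_{\M:\ \overline H\le h}\ \Ep\E\Big(\sqrt{\widehat H_\theta}-\sqrt{H_\theta}\Big)^2\ \le\ 8\min(h,\rho_n),
\]
where the infimum is over all procedures with $n$ runs.
\end{prop}

The proof is given in Appendix \ref{appB}. The choice $h=1$ places no restriction on the simulator. Small values of $h$ describe the neighborhood of independence. Since $|a-b|\ge(\sqrt a-\sqrt b)^2$, Propositions \ref{upper} and \ref{lower} also give
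\[
c\,\Delta^2\kappa^{-8}\min\Big(1,\frac{\rho_n}h\Big)\le\inf_{\widehat H}\sup_{\M:\ \overline H\le h}\frac{\Ep\E|\widehat H_\theta-H_\theta|}{h}\le8\frac{\rho_n}h+6\sqrt{\frac{\rho_n}h}.
\]
So HSIC measures of mean size $h$ can be estimated with an error that is small relative to $h$ if and only if $h/\rho_n$ is large.

\begin{remark}
Assumption (A) constrains the family only through the marginal of $X_k$. For $l_k(s,s')=e^{-\gamma(s-s')^2}$, one can take $L_\varphi=\sqrt{2\gamma}$ and $\delta=(1-e^{-\gamma})\inf_\theta\Var_\theta(X_k)$, because $1-e^{-\gamma t^2}\ge(1-e^{-\gamma})t^2$ on $[-1,1]$. With Gaussian kernels, it therefore suffices that $X_k$ be bounded and that its variance be bounded below. After rescaling, both GSA2 test cases of \cite{mml} meet this condition.
\end{remark}

\section{Resulting methodology for second-level GSA}\label{method}

\subsection{Choice of the sampling distribution}

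By Propositions \ref{upper} and \ref{lower}, the design criterion to minimize is $\rho_n(q)$. The usual criterion of importance sampling is $\Ep E_\omega$. By the Cauchy-Schwarz inequality, its infimum over $q$ is
\[
\Lambda=\Big(\int\big(\Ep f_\theta(x)^2\big)^{1/2}dx\Big)^2\in[1,\infty].
\]
When $\Lambda$ is finite, it is attained at $q\propto(\Ep f_\theta^2)^{1/2}$. This is classical, see for instance \cite{demange,beh}. The two criteria are related as follows.

\begin{prop}\label{size}
For every family and every $\pi$, we have $\rho_n\le\Lambda/n$. As $n\to\infty$, $\rho_n\to0$ and $n\rho_n\to\Lambda$, whether or not $\Lambda$ is finite.
\end{prop}

The proof is in Appendix \ref{appC}. With a suitable $q$, the projected weights are therefore always consistent. Under (A), a worst-case risk of order $1/n$ is achievable if and only if $\Lambda<\infty$. In that case the root mean square density is asymptotically optimal for \eqref{rho}. Section \ref{application} shows that this asymptotic regime may start only at exponentially large $n$.

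\subsection{Single-loop algorithm and its error}

The quantity of interest is the vector $\mathcal R_\theta\in[0,1]^d$ of the indices
\[
\mathcal R_{\theta,k}=\frac{\HSIC_\theta(X_k,Y)}{\sqrt{\HSIC_\theta(X_k,X_k)\HSIC_\theta(Y,Y)}} .
\]
Assume that both HSIC measures in the denominator are at least $a^2$ for all $\theta$ and $k$, with $a\in(0,1]$ known. Let $H^{(2)}$ be the second-level measure of \cite{mml}, that is, the HSIC between the distribution of one input and $\mathcal R_\theta$ when $\theta\sim\pi$. Its two kernels are fixed, have measurable feature maps into separable spaces, and equal $1$ on the diagonal. The feature map used for $\mathcal R_\theta$ is $L_{\mathcal R}$-Lipschitz.

\begin{algorithm}[h]
\caption{\textit{GSA2 with projected weights}}\label{algo}
\begin{enumerate}
\item \textbf{Choose the design.} Select $q$ and weights $v_\theta$ satisfying \eqref{W}. No run is needed.
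\item \textbf{Run the simulator} at $n$ independent points drawn from $q$.
\item \textbf{Estimate the first-level results.} Draw $n_1$ values of $\theta$ from $\pi$, independently of each other and of the sample. For each value, let $\widehat A=\frac1n\sum_iv_\theta(\mathbf X^{(i)})\psi_i\otimes\psi_i$, and let $\widehat B$ be the projection of $\frac1n\sum_iv_\theta(\mathbf X^{(i)})\psi_i$ on the unit ball. With $\widehat H^V_{\theta,k}$ the estimator \eqref{new} for the input $k$, set
\[
\widehat{\mathcal R}_{\theta,k}=\frac{\min(1,\widehat H^V_{\theta,k})}{\sqrt{\HSIC_\theta(X_k,X_k)}\ \max(a,\|\widehat A-\widehat B\otimes\widehat B\|)} .
\]
\item \textbf{Estimate the second-level measure} by the usual V-statistic $\widehat H^{(2)}$ of the $n_1$ pairs formed by the input distribution and $\widehat{\mathcal R}_\theta$.
\end{enumerate}
\end{algorithm}

\begin{prop}\label{second}
The output of Algorithm \ref{algo} satisfies
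\[
\Big[\E\Big(\sqrt{\widehat H^{(2)}}-\sqrt{H^{(2)}}\Big)^2\Big]^{1/2}\le\frac{10L_{\mathcal R}}{a^3}\sqrt{d\rho}+\frac3{\sqrt{n_1}} .
\]
\end{prop}

See Appendix \ref{appD} for the proof. Increasing $n_1$ costs no simulation.

\section{Application to many independent inputs}\label{application}

\subsection{Polynomial and exponential budgets}

Let $\theta=(\theta_1,\dots,\theta_d)$ have independent and identically distributed components, and let $f_\theta(x)=\prod_jf_{\theta_j}(x_j)$ on $[0,1]^d$. Assume that the one-dimensional densities are positive almost everywhere and are not almost surely equal to their mixture $\bar f_1$. Assume also that
\[
\chi=\Ep\int f_{\theta_1}^2/\bar f_1-1<\infty .
\]
The one-dimensional operator $T_1$, defined on $L^2(\bar f_1)$, is then Hilbert-Schmidt. Let $\lambda>0$ be its squared norm on centered functions. This norm is attained, and equality in Jensen's inequality would force a maximizer to be constant. Hence $\lambda<1$.

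For $q=\bar f$ and an integer $m\ge0$, consider the explicit weights
\begin{equation}\label{anova}
v_\theta(x)=\sum_{S\subset\{1,\dots,d\},\ |S|\le m}\ \prod_{j\in S}\Big(\frac{f_{\theta_j}(x_j)}{\bar f_1(x_j)}-1\Big).
\end{equation}
As sums of elementary symmetric polynomials, they cost $\mathcal O(d(m+1))$ operations. Low-degree truncation goes back to \cite{lmn} in learning theory. Similar weights appear in \cite{slates,snipe}, where the response is assumed to have low degree. We make no such assumption.

\begin{prop}\label{highd}
\begin{enumerate}
\item[(i)] Put $\rho=\lambda^{m+1}+(1+d\chi)^m/n$. The weights \eqref{anova} satisfy \eqref{W} with this $\rho$, and $\rho_n\le\rho$.
\item[(ii)] If $s>0$ is not an integer and $n=\lfloor d^s\rfloor$, then $\rho_n\to\lambda^{\lceil s\rceil}$ as $d\to\infty$.
\item[(iii)] Let $b=\int(\Ep\sqrt{f_{\theta_1}})^2$. Then $b<1$. For every sampling density and every simulator, the estimator \eqref{old} satisfies
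\[
\Ep\E\min(1,\widetilde H_\theta)\le\sqrt{2nb^d}.
\]
\end{enumerate}
\end{prop}

The proof is in Appendix \ref{appE}. Under (A), parts (i) and (ii) and Proposition \ref{lower} show that a small fixed risk $\eta$ costs
\[
n=d^{\,\log(1/\eta)/\log(1/\lambda)+\mathcal O(1)}
\]
runs for large $d$, where the $\mathcal O(1)$ term is bounded uniformly in $\eta$. By (iii), the estimator \eqref{old} tends to zero in probability whenever $n=o(b^{-d})$. This happens even for $\M(x)=x_k$, whose HSIC measure does not depend on $d$. It is an instance of the familiar degeneracy of importance weights \cite{cd}.

\subsection{Analytical example}

Suppose that two experts disagree about each input. The density $f_{\theta_j}$ equals $1+\theta_j/2$ on $[0,1/2]$ and $1-\theta_j/2$ on $(1/2,1]$, with $\theta_j=\pm1$ equally likely. Then $\lambda=\chi=1/4$ and $\Lambda=(5/4)^d$. Moreover, $\rho_n$ is exactly $1/n$ times the sum of the $n$ largest numbers $4^{-|S|}$, $S\subset\{1,\dots,d\}$ (see Appendix \ref{appE}). Table \ref{tab} evaluates these formulas.

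\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|}\hline
$d$ & $20$ & $50$ & $100$ & $200$\\\hline\hline
$\inf_q\Ep E_\omega/n$ & $0.0087$ & $7.0$ & $4.9\times10^5$ & $2.4\times10^{15}$\\\hline
$\rho_n$ & $0.0058$ & $0.023$ & $0.041$ & $0.066$\\\hline
\end{tabular}
\caption{Two experts per input -- Error scales of likelihood ratios and of projected weights, for $n=10^4$.}\label{tab}
\end{table}

\section{Conclusion and prospects}

One spectral quantity, $\rho_n$, governs the estimation of HSIC measures over a family of input distributions. A single loop with projected weights reaches it, and under (A) no sequential strategy does better by more than a constant factor. For independent inputs, this turns an exponential budget into a polynomial one.

\smallskip
Several questions remain. Our errors are averaged over $\pi$, not uniform in $\theta$, and our kernels have fixed bandwidths. The constant of the lower bound is not optimized. That bound is a worst case over measurable simulators, so smoothness assumptions may allow smaller budgets. Finally, it concerns the whole map $\theta\mapsto H_\theta$. We do not claim that Proposition \ref{second} is optimal for the single number $H^{(2)}$.

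\appendix

\section{Proof of Proposition \ref{upper}}\label{appA}

By summing over coordinates, the second inequality of \eqref{W} extends to bounded Hilbert-valued functions $g$. Let $\overline C_\theta=\E\xi_1$. Then
\[
\overline C_\theta-C_\theta=\int\varphi(x_k)\otimes\psi(\M(x))\,(v_\theta q-f_\theta)\,dx-\mu_\theta\otimes\int\psi(\M(x))\,(v_\theta q-f_\theta)\,dx .
\]
Put $b_\theta=\|\overline C_\theta-C_\theta\|$ and $s_\theta=\E\|\xi_1\|^2/n$. The features have norm $1$ and $\|\mu_\theta\|\le1$, so \eqref{W} gives
\[
\Ep b_\theta^2\le4\rho,\qquad\Ep s_\theta\le4\rho .
\]

Let $D_\theta=\|n^{-1}\sum_i\xi_i-C_\theta\|$. Then $\E D_\theta^2\le b_\theta^2+s_\theta$, so $\Ep\E D_\theta^2\le8\rho$. Moreover,
\[
\Big|\sqrt{\widehat H^V_\theta}-\sqrt{H_\theta}\Big|\le D_\theta,\qquad|\widehat H^V_\theta-H_\theta|\le D_\theta^2+2D_\theta\sqrt{H_\theta}.
\]
The Cauchy-Schwarz inequality now gives \eqref{upV}.

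Next, $\E\widehat H^U_\theta=\|\overline C_\theta\|^2$, so the bias is at most $b_\theta^2+2b_\theta\sqrt{H_\theta}$ in absolute value. Hoeffding's decomposition gives
\[
\Var\widehat H^U_\theta=\frac4n\Var\ip{\xi_1}{\overline C_\theta}+\frac2{n(n-1)}\E\ip{\xi_1-\overline C_\theta}{\xi_2-\overline C_\theta}^2\le4\|\overline C_\theta\|^2s_\theta+4s_\theta^2 .
\]
The standard deviation is thus at most $2(\sqrt{H_\theta}+b_\theta)\sqrt{s_\theta}+2s_\theta$. Averaging over $\theta$ with the Cauchy-Schwarz inequality gives \eqref{upU}.

\section{Proof of Proposition \ref{lower}}\label{appB}

The estimator $0$ has risk at most $h$. The estimator $\widehat H^V$ has risk at most $8\rho_n(q)$ for each $q$. This proves the upper bound.

For the lower bound, we use four classical facts.
\begin{itemize}
\item \emph{Ky Fan's principle.} For a bounded operator $A$, the supremum of $\sum_j\|Ae_j\|^2$ over orthonormal families of at most $n$ vectors is the same for $A$ and $A^*$. For a matrix $K\succeq0$, the sum of its $n$ largest eigenvalues is the maximum of $\Tr(PK)$ over $0\preceq P\preceq I$ with $\Tr P\le n$.
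\item \emph{The minimax theorem} \cite{sion}. For a continuous convex-concave function on a product of two convex sets, one of them compact, the infimum and the supremum can be exchanged.
\item \emph{Schur's theorem.} The entrywise product $\circ$ of two positive semidefinite matrices is positive semidefinite.
\item \emph{The Gaussian Poincar\'e inequality.} For a standard Gaussian vector $Z$ and a smooth Lipschitz map $G$ with values in a Hilbert space, $\E\|G(Z)-\E G(Z)\|^2\le\E\|\nabla G(Z)\|_{\rm HS}^2$.
\end{itemize}

\subsection{Discretization}\label{disc}

For an integer $p$, intersect $\X$ with the dyadic cubes of side $2^{-p}$ in $[-p,p)^d$. Let $D_1,\dots,D_N$ be the resulting cells of positive $\bar f$-mass, and let $D_0$ be the rest of $\X$. Put
\[
F_i(\theta)=\int_{D_i}f_\theta,\qquad f^p_\theta=\sum_{i=1}^NF_i(\theta)\frac{\mathbf 1_{D_i}}{|D_i|},\qquad\eta_p=\Ep\int|f_\theta-f_\theta^p| .
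\]
For almost every $\theta$, we have $f^p_\theta\to f_\theta$ in $L^1$ and $\max_{0\le i\le N}F_i(\theta)\to0$ as $p\to\infty$. By dominated convergence,
\begin{equation}\label{fine}
\eta_p\to0,\qquad\Ep\max_{0\le i\le N}F_i\to0 .
\end{equation}
From now on, sums over $i$ run from $1$ to $N$.

Let $E\subset L^2(\pi)$ be the span of $F_1,\dots,F_N$. Let $\mathcal P$ be the set of symmetric operators on $E$ with $0\preceq P\preceq I$ and $\Tr P\le n$. For a probability vector $\mathbf q$ with positive entries, define
\[
K_{\mathbf q}=\sum_i\frac{F_i\otimes F_i}{q_i},\qquad\text{and put}\qquad r=\frac1n\inf_{\mathbf q}\max_{P\in\mathcal P}\Tr(PK_{\mathbf q}).
\]
The maximum is at least $\|F_i\|_\pi^2/q_i$ for each $i$, so it tends to infinity at the boundary of the simplex. Hence the infimum is attained and $r>0$. We fix a minimizer $\mathbf q$.

\begin{lemma}\label{lemA}
We have $\rho_n\le4r+8\eta_p$. In particular, $r\ge\rho_n/5$ for all large $p$.
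\end{lemma}

\noindent\textit{Proof.} Let $T^pg(\theta)=\int gf_\theta^p$ and $q'=\sum_iq_i\mathbf 1_{D_i}/|D_i|$. On $L^2(q')$ we have $T^p(T^p)^*=K_{\mathbf q}$. Let $q''=\Ep|f_\theta-f_\theta^p|/\eta_p$, or $q''=\bar f$ if $\eta_p=0$. Since $\int|f_\theta-f_\theta^p|\le2$, the Cauchy-Schwarz inequality gives
\[
\|(T-T^p)g\|_\pi^2\le2\eta_p\int g^2q''.
\]
The function $q=(q'+q'')/2$ is a sampling density, because $\bar f\le\Ep f^p_\theta+\eta_pq''$. The natural maps from $L^2(q)$ to $L^2(q')$ and to $L^2(q'')$ have squared norm at most $2$. Let $e_1,\dots,e_n$ be bounded and orthonormal in $L^2(q)$. Ky Fan's principle, applied to the adjoint, gives $\sum_j\|T^pe_j\|_\pi^2\le2nr$. Also $\sum_j\|(T-T^p)e_j\|_\pi^2\le4n\eta_p$. Thus $\rho_n(q)\le4r+8\eta_p$. The last claim follows from \eqref{fine} and $\rho_n\ge1/n$. \hfill$\square$

\subsection{Directions that no design can explore quickly}

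Let $J=\dim E$, and write $|\cdot|$ for the Euclidean norm.

\begin{lemma}\label{lemB}
There are $u_1,\dots,u_N\in\mathbb R^J$ and a measurable map $\theta\mapsto\alpha_\theta\in\mathbb R^J$ such that:
\begin{enumerate}
\item[(a)] $\Ep|\alpha_\theta|^2=r$, and for every $i$, $|u_i|^2\le2$ and $\Ep\ip{\alpha_\theta}{u_i}^2\le r/n$;
\item[(b)] $\Ep\|\sum_iF_i(\theta)\,u_i\otimes b_i\|^2\le r$ for all $b_1,\dots,b_N$ in the unit ball of a Hilbert space;
\item[(c)] $\Ep\sum_iF_i(\theta)\ip{\alpha_\theta}{u_i}\ge r/2$.
\end{enumerate}
\end{lemma}

\noindent\textit{Proof.} By the minimax theorem and the compactness of $\mathcal P$, some $P\in\mathcal P$ satisfies $\inf_{\mathbf q'}\Tr(PK_{\mathbf q'})=nr$. Then $(\mathbf q,P)$ is a saddle point.

The vector $\mathbf q$ minimizes $\sum_i\ip{F_i}{PF_i}/q_i$ on the open simplex. So $\ip{F_i}{PF_i}/q_i^2$ does not depend on $i$. Multiplying by $q_i$ and summing identifies the constant:
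\begin{equation}\label{equal}
\ip{F_i}{PF_i}=nr\,q_i^2\qquad\text{for all }i .
\end{equation}
The operator $P$ maximizes $\Tr(PK_{\mathbf q})$ on a set that is invariant under orthogonal conjugation. Differentiating along $e^{tA}Pe^{-tA}$, with $A$ skew-symmetric, shows that $P$ commutes with $K_{\mathbf q}$.

Let $\zeta_1,\dots,\zeta_J$ be a common orthonormal eigenbasis, with $K_{\mathbf q}\zeta_j=\lambda_j\zeta_j$ and $P\zeta_j=\beta_j\zeta_j$. All $\lambda_j$ are positive, since the $F_i$ span $E$. Define
\[
\tilde u_i=\Big(\sqrt{\frac{\beta_j}{n\lambda_j}}\ \frac{\ip{F_i}{\zeta_j}}{q_i}\Big)_{j\le J},\qquad
\alpha_\theta=\Big(\sqrt{\frac{\beta_j\lambda_j}n}\ \zeta_j(\theta)\Big)_{j\le J}.
\]
A direct computation gives
\[
\sum_iq_i\tilde u_i\tilde u_i^\top=\frac{\operatorname{diag}(\beta_j)}n,\qquad
\Ep|\alpha_\theta|^2=\frac{\Tr(PK_{\mathbf q})}n=r,\qquad
\ip{\alpha_\theta}{\tilde u_i}=\frac{(PF_i)(\theta)}{nq_i}.
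\]
By \eqref{equal} and $P^2\preceq P$, it follows that
\[
\Ep\ip{\alpha_\theta}{\tilde u_i}^2\le r/n,\qquad\Ep\big[F_i(\theta)\ip{\alpha_\theta}{\tilde u_i}\big]=q_ir .
\]
Set $u_i=\tilde u_i$ if $|\tilde u_i|^2\le2$, and $u_i=0$ otherwise. Since $\sum_iq_i|\tilde u_i|^2\le1$, the retained indices have $\mathbf q$-mass at least $1/2$. This proves (a) and (c).

For (b), let $G=(\sqrt{q_iq_j}\ip{u_i}{u_j})_{i,j}$. It has the same nonzero eigenvalues as $\sum_iq_iu_iu_i^\top$. Hence $0\preceq G\preceq I/n$ and $\Tr G\le1$. Let $\Gamma=G\circ(\ip{b_i}{b_j})_{i,j}$. Schur's theorem, applied to $G$ and to $I/n-G$, gives $0\preceq n\Gamma\preceq I$. Also $\Tr(n\Gamma)\le n$. The left side of (b) equals $\Tr(\Gamma K')$, where $K'=(\ip{F_i}{F_j}/\sqrt{q_iq_j})_{i,j}$ has the same nonzero eigenvalues as $K_{\mathbf q}$. Ky Fan's principle bounds this trace by $r$. \hfill$\square$

\subsection{Passing to centered features}

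Let $s_i$ be the $k$-th coordinate of some point of $D_i$, and put $a_{\theta,i}=\varphi(s_i)-\mu_\theta$. For $t\in[0,1]$, define a linear map on $\mathbb R^J$ by
\[
B^t_\theta z=\sum_{i:\ s_i\le t}F_i(\theta)\ip{u_i}z\,a_{\theta,i}.
\]
Let $\iota_\theta(s)=(\varphi(s)-\mu_\theta)/\|\varphi(s)-\mu_\theta\|^2$. By (A), $\|\varphi(s)-\mu_\theta\|\ge\delta$, so $\|\iota_\theta\|\le1/\delta$. The identity
\[
\Big\|\frac x{\|x\|^2}-\frac y{\|y\|^2}\Big\|=\frac{\|x-y\|}{\|x\|\|y\|}
\]
shows that $\iota_\theta$ is $L_\varphi/\delta^2$-Lipschitz. A Lipschitz map into a Hilbert space is the integral of its derivative, so $\iota_\theta(s_i)=\iota_\theta(1)-\int_{s_i}^1\iota'_\theta(t)\,dt$. Since $\ip{\iota_\theta(s_i)}{a_{\theta,i}}=1$,
\begin{align*}
\sum_iF_i(\theta)\ip{\alpha_\theta}{u_i}
&=\ip{\iota_\theta(1)}{B^1_\theta\alpha_\theta}-\int_0^1\ip{\iota_\theta'(t)}{B^t_\theta\alpha_\theta}\,dt\\
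&\le\frac1\delta\|B^1_\theta\alpha_\theta\|+\frac{L_\varphi}{\delta^2}\int_0^1\|B_\theta^t\alpha_\theta\|\,dt .
\end{align*}
The function $t\mapsto\Ep\|B^t_\theta\alpha_\theta\|$ takes finitely many values. By (c), there is therefore a $t$ such that $B_\theta=B^t_\theta$ satisfies
\begin{equation}\label{signal}
\Ep\|B_\theta\alpha_\theta\|\ge\frac r{2\kappa}.
\end{equation}
We now replace $u_i$ by $0$ whenever $s_i>t$. This preserves (a) and (b), and (c) is no longer needed. Splitting $a_{\theta,i}$ into its two terms and applying (b) to each gives
\begin{equation}\label{schur}
\Ep\Big\|\sum_iF_i(\theta)\,a_{\theta,i}\otimes u_i\otimes b_i\Big\|^2\le4r\max_i\|b_i\|^2,\qquad\text{and in particular}\quad\Ep\|B_\theta\|_{\rm HS}^2\le4r .
\end{equation}

\subsection{A random simulator}

Let $\varepsilon\in(0,1]$, to be chosen as a function of $\kappa$ only. Put
\[
\tau=\tfrac12\min\big(1,\sqrt{h/r}\big),\qquad\nu=\Delta^2\tau^2r=\tfrac14\Delta^2\min(h,r).
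\]
Since $\Delta\le1$, Lemma \ref{lemA} gives, for large $p$,
\begin{equation}\label{nu}
\Delta^2\min(h,\rho_n)/20\le\nu\le h/4 .
\end{equation}
Let $Z$ be standard Gaussian in $\mathbb R^J$, and let $g_i(z)=\tau\sin(\varepsilon\ip{u_i}z)$. Given $Z$, draw independent signs $\sigma_i$ with means $g_i(Z)$. Let $\sigma(x)=\sigma_i$ on $D_i$ and $\sigma(x)=1$ on $D_0$. The simulator returns $y_+$ where $\sigma(x)=1$ and $y_-$ elsewhere. In the rest of this appendix, $\E$ includes this randomness.

Since $\int(\varphi(x_k)-\mu_\theta)f_\theta=0$, we have
\[
R_\theta:=\sqrt{H_\theta}=\Delta\Big\|\int(\varphi(x_k)-\mu_\theta)\sigma(x)f_\theta(x)\,dx\Big\| .
\]
We compare it with $R^0_\theta=\Delta\tau\varepsilon\|B_\theta Z\|$. Up to an error of norm at most $L_\varphi2^{-p}+2F_0(\theta)$, the integral equals
\[
\tau\varepsilon B_\theta Z+\sum_iF_i(\theta)\big(g_i(Z)-\tau\varepsilon\ip{u_i}Z\big)a_{\theta,i}+\sum_iF_i(\theta)\big(\sigma_i-g_i(Z)\big)a_{\theta,i}.
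\]
The last sum has mean square at most $4\sum_iF_i(\theta)^2\le4\max_iF_i(\theta)$.

The middle sum is odd in $Z$, hence centered. Its gradient is $\tau\varepsilon\sum_iF_i(\theta)b_i(Z)\,a_{\theta,i}\otimes u_i$, where $b_i(Z)=\cos(\varepsilon\ip{u_i}Z)-1$. We have $\E b_i(Z)^2\le3\varepsilon^4|u_i|^4/4\le3\varepsilon^4$. Apply the Poincar\'e inequality, and then \eqref{schur} with the $b_i$ viewed as vectors of the Gaussian $L^2$ space. The mean square of the middle sum, averaged over $\theta$, is at most $12\tau^2\varepsilon^6r$.

By \eqref{fine} and \eqref{nu}, we can now fix $p$ so large that
\begin{equation}\label{approx}
\E\|R-R^0\|_\pi^2\le13\,\varepsilon^6\nu .
\end{equation}
Finally, $\|R^0\|_\pi^2$ is a non-negative quadratic form in $Z$. By \eqref{schur}, its mean is at most $4\varepsilon^2\nu$. The second moment of such a form is at most three times its squared mean, so
\begin{equation}\label{fourth}
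\E\|R^0\|_\pi^4\le48\,\varepsilon^4\nu^2 .
\end{equation}

\subsection{Information bound for sequential procedures}

\begin{lemma}\label{lemC}
There is an absolute constant $c_2\in(0,1)$ such that the output $\widehat R\in L^2(\pi)$ of any procedure with $n$ runs satisfies $\E\|\widehat R-R^0\|_\pi^2\ge c_2\,\varepsilon^2\nu/\kappa^4$.
\end{lemma}

\noindent\textit{Proof.} By conditioning on the seed, we may assume that the procedure is deterministic. A run in $D_0$, or in a cell already visited, has a known output. So $\widehat R$ is a function of the sequence $\mathbf s=(\sigma_{i_1},\dots,\sigma_{i_{n'}})$ of the signs of the distinct cells visited. Here $n'\le n$, and each $i_j$ is determined by the earlier signs. There are finitely many such sequences, and given $Z=z$ their probabilities are
\[
Q_z(\mathbf s)=\prod_{j\le n'}\frac{1+\sigma_{i_j}g_{i_j}(z)}2 .
\]
Given $Z=z$, the score $\ip{\alpha_\theta}{\nabla_z\log Q_z(\mathbf s)}$ is a sum of martingale differences. Since $\tau\le1/2$, their conditional variances satisfy
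\[
\frac{\ip{\alpha_\theta}{\nabla g_{i_j}(z)}^2}{1-g_{i_j}(z)^2}\le\ip{\alpha_\theta}{u_{i_j}}^2 .
\]
The visited cells do not depend on $\theta$, and (a) holds for every cell. Therefore
\begin{equation}\label{fisher}
\Ep\E\ip{\alpha_\theta}{\nabla\log Q_Z(\mathbf s)}^2\le\E\sum_{j\le n'}\Ep\ip{\alpha_\theta}{u_{i_j}}^2\le r .
\end{equation}

If $B_\theta\alpha_\theta\ne0$, let $\gamma_\theta$ be the unit vector in the direction of $B_\theta^*B_\theta\alpha_\theta$. Otherwise let $\gamma_\theta=0$. Define
\[
U_\theta(z)=\tanh(\ip{\gamma_\theta}z)\,\alpha_\theta,\qquad
S_\theta=\operatorname{div}U_\theta(Z)-\ip{U_\theta(Z)}Z+\ip{U_\theta(Z)}{\nabla\log Q_Z(\mathbf s)} .
\]
The first two terms of $S_\theta$ each have mean square at most $|\alpha_\theta|^2$. By (a) and \eqref{fisher}, $\Ep\E S_\theta^2\le9r$.

If $\varpi(z,\mathbf s)$ is the joint density of $(Z,\mathbf s)$, then $S_\theta=\operatorname{div}_z(\varpi U_\theta)/\varpi$. We integrate by parts in $z$ for each fixed $\mathbf s$. The estimate $\widehat R_\theta$ does not depend on $z$, the function $R^0_\theta$ is Lipschitz in $z$, and $\varpi$ has Gaussian decay. When $B_\theta\alpha_\theta\neq0$, we obtain
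\[
\E\big[(\widehat R_\theta-R^0_\theta)S_\theta\big]=\E\ip{\nabla R_\theta^0}{U_\theta}
=\Delta\tau\varepsilon\,|B_\theta^*B_\theta\alpha_\theta|\ \E\frac{W\tanh W}{\|B_\theta Z\|},
\]
where $W=\ip{\gamma_\theta}Z$ is standard normal. When $B_\theta\alpha_\theta=0$, the left side vanishes.

Let $c_1=(\E\sqrt{W\tanh W})^2\in(0,1)$. Two applications of the Cauchy-Schwarz inequality give
\[
\E\frac{W\tanh W}{\|B_\theta Z\|}\ge\frac{c_1}{\E\|B_\theta Z\|}\ge\frac{c_1}{\|B_\theta\|_{\rm HS}},\qquad
|B_\theta^*B_\theta\alpha_\theta|\ge\frac{\|B_\theta\alpha_\theta\|^2}{|\alpha_\theta|}.
\]
We average over $\theta$ and use the Cauchy-Schwarz inequality again, together with (a), \eqref{signal} and \eqref{schur}:
\[
\Ep\E\big[(\widehat R_\theta-R^0_\theta)S_\theta\big]\ge c_1\Delta\tau\varepsilon\,\frac{(\Ep\|B_\theta\alpha_\theta\|)^2}{\Ep[\,|\alpha_\theta|\,\|B_\theta\|_{\rm HS}]}\ge\frac{c_1\Delta\tau\varepsilon\,r}{8\kappa^2}.
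\]
The left side is at most $3\sqrt r\,(\E\|\widehat R-R^0\|_\pi^2)^{1/2}$. The lemma follows with $c_2=c_1^2/576$. \hfill$\square$

\subsection{End of the proof}

Consider a procedure whose maximal risk over $\{\M:\overline H\le h\}$ is $\mathfrak r<\infty$. Let $\widehat R$ be the projection of $\sqrt{\widehat H}$ on the ball of radius $\sqrt h$ of $L^2(\pi)$, and set $\widehat R=0$ if $\sqrt{\widehat H}\notin L^2(\pi)$. Since $\overline H=\|R\|_\pi^2$, this does not increase the loss on the class. So the event $\{\|R\|_\pi^2\le h\}$ contributes at most $\mathfrak r$ to $\E\|\widehat R-R\|_\pi^2$.

On the complementary event, $\|\widehat R-R\|_\pi^2\le4\|R\|_\pi^2$. Moreover, either $\|R\|_\pi\le2\|R-R^0\|_\pi$ or $\|R\|_\pi\le2\|R^0\|_\pi$. Hence, on this event,
\[
\|R\|_\pi^2\le4\|R-R^0\|_\pi^2+16\|R^0\|_\pi^4/h .
\]
By \eqref{nu}, \eqref{approx} and \eqref{fourth}, we get $\E\|\widehat R-R\|_\pi^2\le\mathfrak r+976\,\varepsilon^4\nu$. Lemma \ref{lemC} and \eqref{approx} then give
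\[
\frac{c_2\varepsilon^2\nu}{\kappa^4}\le2\E\|\widehat R-R\|_\pi^2+2\E\|R-R^0\|_\pi^2\le2\mathfrak r+2000\,\varepsilon^4\nu .
\]
Choose $\varepsilon^2=c_2/(4000\kappa^4)$, which is at most $1$ because $\kappa\ge1$. Then $\mathfrak r\ge c_2^2\nu/(16000\kappa^8)$, and \eqref{nu} completes the proof.

\section{Proof of Proposition \ref{size}}\label{appC}

Bessel's inequality in $L^2(q)$ gives $\sum_j(Te_j)(\theta)^2\le\int f_\theta^2/q$. Hence $n\rho_n\le\Lambda$.

We use the notation of Section \ref{disc}, which does not rely on (A). For the uniform probability vector, the trace of $K_{\mathbf q}$ is $N\Ep\sum_iF_i^2\le N$. So $r\le N/n$, and Lemma \ref{lemA} gives $\limsup_n\rho_n\le8\eta_p$ for every $p$. Thus $\rho_n\to0$.

For $n\ge N$ and any sampling density $q$, use the orthonormal functions $\mathbf 1_{D_i}/(\int_{D_i}q)^{1/2}$ in \eqref{rho}. This gives
\[
n\rho_n(q)\ge\sum_i\frac{\|F_i\|_\pi^2}{\int_{D_i}q}\ge\Big(\sum_i\|F_i\|_\pi\Big)^2=\Big(\int\big(\Ep f^p_\theta(x)^2\big)^{1/2}dx\Big)^2 .
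\]
By \eqref{fine}, $f^p\to f$ almost everywhere on $\Theta\times\X$ along a subsequence. Fatou's lemma, applied in $\theta$ and then in $x$, yields $\lim_nn\rho_n\ge\Lambda$.

\section{Proof of Proposition \ref{second}}\label{appD}

By \eqref{W}, the weighted empirical mean of a function with values in the unit ball of a Hilbert space has mean squared error at most $2\rho$, on average over $\theta$. Let $A$ and $B$ be the means of $\psi(Y)\otimes\psi(Y)$ and $\psi(Y)$ under $f_\theta$. Put
\[
y=\sqrt{\HSIC_\theta(Y,Y)}=\|A-B\otimes B\|,\qquad\hat y=\max(a,\|\widehat A-\widehat B\otimes\widehat B\|).
\]
Then $|\hat y-y|\le\|\widehat A-A\|+2\|\widehat B-B\|$, so $\Ep\E(\hat y-y)^2\le18\rho$.

Let $x=\sqrt{\HSIC_\theta(X_k,Y)}$ and $\hat x=\min(1,\widehat H_{\theta,k}^V)^{1/2}$. By \eqref{upV}, $\Ep\E(\hat x-x)^2\le8\rho$. Since
\[
|\widehat{\mathcal R}_{\theta,k}-\mathcal R_{\theta,k}|\le2a^{-2}|\hat x-x|+a^{-3}|\hat y-y|,
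\]
we obtain $\Ep\E|\widehat{\mathcal R}_\theta-\mathcal R_\theta|^2\le98\,d\rho/a^6$.

The quantity $\sqrt{\widehat H^{(2)}}$ is the norm of an empirical cross-covariance operator. The empirical variance of unit vectors is at most $1$. By the Cauchy-Schwarz inequality, replacing $\widehat{\mathcal R}$ by $\mathcal R$ therefore changes this operator by at most
\[
L_{\mathcal R}\Big(\frac1{n_1}\sum_{j\le n_1}|\widehat{\mathcal R}_{\theta^{(j)}}-\mathcal R_{\theta^{(j)}}|^2\Big)^{1/2},
\]
where $\theta^{(1)},\dots,\theta^{(n_1)}$ are the sampled parameters. After this replacement, the error of the operator is at most the sum of the errors of three empirical means of independent unit vectors. Each has root mean square at most $n_1^{-1/2}$. Minkowski's inequality gives the result.

\section{Proof of Proposition \ref{highd}}\label{appE}

\textbf{Part (i).} On $L^2(\bar f)$ we have $T=T_1^{\otimes d}$. The operator $T_1$ fixes the constants and maps centered functions to centered functions. So $T$ maps the Hoeffding component of $L^2(\bar f)$ indexed by $S$ into the component of $L^2(\pi)$ indexed by $S$. On this component, its squared operator norm is $\lambda^{|S|}$ and its squared Hilbert-Schmidt norm is $\chi^{|S|}$.

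Let $\Pi$ be the projection on the components with $|S|\le m$. The weights \eqref{anova} are $\Pi(f_\theta/\bar f)$, and
\[
\|T\Pi\|_{\rm HS}^2=\sum_{j\le m}\binom dj\chi^j\le(1+d\chi)^m,\qquad\|T(I-\Pi)\|^2\le\lambda^{m+1}.
\]
These two bounds give \eqref{W}. The ranges of $T\Pi$ and $T(I-\Pi)$ are orthogonal, so they also give $n\rho_n(\bar f)\le(1+d\chi)^m+n\lambda^{m+1}$.

\medskip
\textbf{Part (ii).} Part (i) with $m=\lfloor s\rfloor$ gives $\limsup\rho_n\le\lambda^{\lceil s\rceil}$.

For the converse, take $m=\lceil s\rceil$, so that $\binom dm\ge n$ for large $d$. Let $e$ be a centered unit eigenfunction of $T_1^*T_1$ for the eigenvalue $\lambda$, and let $\zeta=T_1e/\sqrt\lambda$. Put $e_S(x)=\prod_{j\in S}e(x_j)$ and $\zeta_S(\theta)=\prod_{j\in S}\zeta(\theta_j)$. The $\zeta_S$ are orthonormal in $L^2(\pi)$. For any $q$ with $\rho_n(q)<\infty$,
\begin{equation}\label{adjoint}
T_q^*\zeta_S=\Ep[\zeta_S(\theta)f_\theta]/q=\lambda^{|S|/2}e_S\,\bar f/q .
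\end{equation}
By Ky Fan's principle, any $n$ of the numbers $\|T_q^*\zeta_S\|^2$ have a sum of at most $n\rho_n(q)$. Average over all choices of $n$ sets of size $m$, and apply the Cauchy-Schwarz inequality:
\[
\rho_n(q)\ge\lambda^m\int U_d\,\frac{\bar f^2}q\ge\lambda^m\Big(\int\sqrt{U_d}\,\bar f\Big)^2,\qquad U_d=\binom dm^{-1}\sum_{|S|=m}e_S^2 .
\]
The last bound does not depend on $q$. Under $\bar f$, $U_d$ is a U-statistic of $d$ independent variables with an integrable kernel of mean $1$. By the law of large numbers for U-statistics, $U_d\to1$ in probability. Fatou's lemma gives $\liminf\rho_n\ge\lambda^m$.

\medskip
\textbf{Part (iii).} The density $f_{\theta_1}$ is not almost surely constant, so Jensen's inequality is strict and $b<\int\bar f_1=1$. Let $\bar w=n^{-1}\sum_iw_i$. By \eqref{old}, $\widetilde H_\theta^{1/2}\le\bar w+\bar w^2$. Hence
\[
\min(1,\widetilde H_\theta)\le\min(1,2\bar w)\le\sqrt{2\bar w}.
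\]
The square root is subadditive, so $\E\sqrt{\bar w}\le\sqrt n\int\sqrt{f_\theta q}$. Finally,
\[
\Ep\int\sqrt{f_\theta q}=\int\sqrt q\ \Ep\sqrt{f_\theta}\le\Big(\int\big(\Ep\sqrt{f_\theta}\big)^2\Big)^{1/2}=b^{d/2}.
\]

\medskip
\textbf{The analytical example.} Here $\bar f=1$ and $|e|=1$. For $q=1$, the nonzero eigenvalues of $T_q^*T_q$ are the numbers $4^{-|S|}$. For any $q$ with $\rho_n(q)<\infty$, \eqref{adjoint} gives $\|T_q^*\zeta_S\|^2=4^{-|S|}\int1/q\ge4^{-|S|}$. By Ky Fan's principle, $q=1$ minimizes $\rho_n(q)$, and the stated formula follows.

\end{document}
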